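\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\set}[1]{\mathcal{#1}}

\begin{document}
\title{Linear and Superlinear Gains from Low-Rate Feedback on Strictly Less-Noisy Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much feedback of small rate $r$ from the weaker receiver gains on a strictly less-noisy discrete memoryless broadcast channel. Consider a weighted sum-rate whose no-feedback maximum is attained at two positive rates and lies below the enhanced-channel outer bound. We prove that its gain is at least of order $r$ and at most of order $r\ln(1/r)$. The gain is $\Theta(r\ln(1/r))$ if a certain single-letter margin is positive. It is $\Theta(r)$ if the margin is negative and the two outputs have no common part given the input. The margin is zero for at most finitely many weights.
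\end{abstract}

\section{Introduction}
This paper concerns the value of a low-rate feedback link on a discrete memoryless broadcast channel (DMBC). Feedback is useless when the DMBC is physically degraded \cite{EG}, but it can help otherwise \cite{Dueck,SW,VP}. Wu and Wigger \cite{WW1} showed that on strictly less-noisy DMBCs, feedback of any rate $r>0$ from the weaker receiver improves every boundary point that has positive rates and lies strictly inside the capacity region of an enhanced channel. They extended this to further classes in \cite{WW2}. The argument in \cite{WW1} gives a gain proportional to $r$ and leaves open whether this order is optimal.

Outer bounds that depend on $r$ were derived for symmetric erasure broadcast channels in \cite{Vahid}. In other networks the value of a small link varies widely. On deterministic interference channels, one feedback bit adds at most one bit of sum-rate \cite{VSA}. On multiple-access channels, the gain from encoder cooperation can have infinite slope \cite{NEL}.

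Here we sharpen the theorem of \cite{WW1} from both sides, measuring the gain in the weighted sum-rate of a supporting line at one of the above boundary points. We prove that the gain is always $O(r\ln(1/r))$, and we give a single-letter condition under which it has exactly this order. When the outputs have no common part given the input, the gain is $\Theta(r)$ whenever the condition fails, apart from finitely many weights.

The two examples of \cite{WW1} behave differently. With independent noises, the asymmetric binary erasure BC (BE-BC) gains $\Theta(r\ln(1/r))$. The asymmetric binary symmetric BC (BS-BC) gains $\Theta(r)$, with a slope that is unbounded as the receivers become similar. The logarithm comes from sparse signalling. If an input symbol is used with small probability $\epsilon$, an output that identifies it carries about $\ln(1/\epsilon)$ nats. The transmitter knows where it used the symbol, so one feedback bit per use tells it where that output occurred.

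We use the following notation. Logarithms are natural, $A^t:=(A_1,\ldots,A_t)$, and $A_{>t}:=(A_{t+1},\ldots,A_N)$. The binary entropy function is $h$. A channel $W$ with input probability mass function (pmf) $p$ has output pmf $pW$ and mutual information $I(p,W)$. Asymptotic notation in the results refers to $r\to0$, with constants that may depend on the channel and the weight.

\section{Channel model}
The DMBC has finite alphabets $\set X,\set Y_1,\set Y_2$, law $W(y_1,y_2|x)$, marginals $W_1,W_2$, and single-user capacities $C_1,C_2$. We delete output letters that no input can produce, and put $k:=\max_i|\set Y_i|$ and $Y_t:=(Y_{1,t},Y_{2,t})$.

The transmitter has independent uniform messages $M=(M_1,M_2)$ of rates $R_1,R_2$. After channel use $t\in\{1,\ldots,N\}$, Receiver~1 returns a symbol $V_t$, which is a function of $Y_1^t$. The sizes of the $N$ feedback alphabets have product at most $e^{Nr}$, so $V:=V^N$ satisfies $H(V)\le Nr$. The input $X_t$ is a function of $(M,V^{t-1})$, and Receiver~$i$ decodes $M_i$ from $Y_i^N$. The closure of the set of rate pairs achievable with vanishing average error probability is $\set C_{\rm FB}(r)$, and $\set C_{\rm NoFB}:=\set C_{\rm FB}(0)$.

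\begin{Definition}
A DMBC is \emph{less-noisy} \cite{KM} if $I(U;Y_2)\ge I(U;Y_1)$ under every pmf $P_{UX}W$. It is \emph{strictly less-noisy} \cite{WW1} if, in addition, equality occurs only when $I(U;Y_1)=0$.
\end{Definition}

\begin{Definition}
A DMBC has \emph{connected noise} if, for each $x$, the edges $\{(y_1,y_2):W(y_1,y_2|x)>0\}$ form a connected bipartite graph. Equivalently, the outputs have no nonconstant common function given $X=x$.
\end{Definition}
For instance, the noise is connected when $Y_1$ and $Y_2$ are independent given $X$.

For a less-noisy DMBC, $\set C_{\rm NoFB}$ consists of the nonnegative pairs with $R_1\le I(U;Y_1)$ and $R_2\le I(X;Y_2|U)$ for some $P_{UX}$ \cite{KM}. For $\lambda>0$, the maximum of $\lambda R_1+R_2$ over this region is
\begin{equation}\label{eq:C}
C(\lambda):=\max_{P_{UX}}\ \lambda I(U;Y_1)+I(X;Y_2|U).
\end{equation}
The \emph{feedback gain} is
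\[
G_\lambda(r):=\max\{\lambda R_1+R_2:(R_1,R_2)\in\set C_{\rm FB}(r)\}-C(\lambda).
\]
Let $C_{\rm Enh}(\lambda)$ be \eqref{eq:C} for the enhanced channel, in which Receiver~2 observes $(Y_1,Y_2)$. That channel is physically degraded, so $G_\lambda(r)\le C_{\rm Enh}(\lambda)-C(\lambda)$ by \cite{EG}.

\begin{Definition}
A weight $\lambda$ is \emph{admissible} if $C(\lambda)<C_{\rm Enh}(\lambda)$ and $C(\lambda)=\lambda R_1+R_2$ for some $(R_1,R_2)\in\set C_{\rm NoFB}$ with $R_1,R_2>0$.
\end{Definition}
Every supporting line at a boundary point covered by \cite[Theorem~3]{WW1} has an admissible weight. On a strictly less-noisy DMBC, admissible weights exceed $1$, because $R_1+R_2<C_2\le\lambda R_1+R_2$.

Our criterion uses the following standard optimality condition.
\begin{Lemma}\label{lem:dual}
All maximizers in \eqref{eq:C} induce the same pmf $Q^*$ on $\set Y_1$, and $Q^*$ has no zeros. The function
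\[
f(p):=\lambda D(pW_1\|Q^*)+I(p,W_2)
\]
has maximum $C(\lambda)$. Its set $\set P_\lambda$ of maximizing pmfs contains $P_{X|U=u}$ whenever $P_{UX}$ attains \eqref{eq:C} and $P_U(u)>0$.
\end{Lemma}
\begin{proof}
Take a maximizer, with output pmf $Q^*$. Add a new value of $U$ that has small probability $w$ and conditional input pmf $p$. If $Q^*$ had a zero, a $p$ of full support would raise $H(Y_1)$ by order $w\ln(1/w)$ and change the other terms by $O(w)$. So $Q^*$ has no zeros. Every $P_{UX}$ then satisfies
\begin{equation}\label{eq:dual}
\lambda I(U;Y_1)+I(X;Y_2|U)=\E f(P_{X|U})-\lambda D(P_{Y_1}\|Q^*).
\end{equation}
The perturbed value is $(1-w)C(\lambda)+wf(p)-O(w^2)$, which forces $f(p)\le C(\lambda)$. The other claims follow by applying \eqref{eq:dual} to any maximizer.
\end{proof}

For an input pmf $p$, let $\set B_i(p):=\{y:(pW_i)(y)=0\}$. An output in this set shows that the input was outside the support of $p$. Define
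\begin{align*}
\alpha_1(p,x)&:=\Pr(Y_1\in\set B_1(p)\mid X=x),\\
\alpha_{12}(p,x)&:=\Pr(Y_1\in\set B_1(p)\text{ or }Y_2\in\set B_2(p)\mid X=x).
\end{align*}
\begin{Definition}
The \emph{detection margin} is
\[
m(\lambda):=\max\{\alpha_{12}(p,x)-\lambda\alpha_1(p,x):\ p\in\set P_\lambda,\ x\in\set X,\ \alpha_{12}(p,x)>0\},
\]
with $\max\emptyset=-\infty$.
\end{Definition}
Both probabilities depend on $p$ only through its support. Hence $m(\lambda)=0$ for at most finitely many $\lambda$.

\section{Main Results}
We begin with an inner and an outer bound.

\begin{Theorem}\label{th:in}
Consider a less-noisy DMBC and a pmf $P_{U_0X_0}$ for which $R_1:=I(U_0;Y_1)$ and $R_2:=I(X_0;Y_2|U_0)$ are at least $\rho>0$. Put
\[
\Gamma:=I(U_0;Y_2)-R_1,\qquad \gamma_0:=\frac{\rho}{\rho+2\ln(|\set X|^2|\set Y_1|)}.
\]
Choose $\gamma\in(0,\gamma_0]$, a pmf $P_{UX}WP_{\tilde Y|UY_1}$ on finite alphabets, a function $T$ of $(U,X,\tilde Y)$, and a function $J\in\{1,2\}$ of $U$. Let $X^{(i)}$ equal $X$ if $J=i$ and a dummy symbol otherwise. Define
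\begin{align*}
a_1&:=H(T|U\tilde YY_1),& a_2&:=I(\tilde Y;Y_1|UY_2)+H(T|U\tilde YY_2),\\
b_i&:=H(X^{(i)}|U\tilde YTY_i),& a&:=\max\{a_1,\ a_2-\Gamma(1-\gamma)/\gamma\},\\
\tilde R_1&:=I(U;Y_1)+H(X^{(1)}|U)-b_1-a,& \tilde R_2&:=H(X^{(2)}|U)-b_2 .
\end{align*}
If $\gamma I(\tilde Y;Y_1|UX)<r$, then $(1-\gamma)(R_1,R_2)+\gamma(\tilde R_1,\tilde R_2)\in\set C_{\rm FB}(r)$.
\end{Theorem}
\begin{proof} See Section~\ref{sec:in}. \end{proof}

\begin{Theorem}\label{th:out}
For every DMBC, every $\lambda>1$ and every $L\ge1$, all pairs in $\set C_{\rm FB}(r)$ satisfy
\[
\lambda R_1+R_2\le C(\lambda)+\frac{8\lambda(L+4)}{\lambda-1}\,r+4kLe^{-L},
\]
with $C(\lambda)$ as in \eqref{eq:C}. The last term can be dropped if all entries of $W_1$ and $W_2$ are at least $e^{-L}$.
\end{Theorem}
\begin{proof} See Section~\ref{sec:out}. \end{proof}

The next theorem is our main result.
\begin{Theorem}\label{th:main}
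Consider a strictly less-noisy DMBC and an admissible weight $\lambda$.
\begin{enumerate}
\item There are $c,c'>0$ such that $cr\le G_\lambda(r)\le c'r\ln(1/r)$ for all small $r$. If $W_1$ and $W_2$ have no zero entries, then $G_\lambda(r)=\Theta(r)$.
\item If $m(\lambda)>0$, then $G_\lambda(r)=\Theta(r\ln(1/r))$.
\item If $m(\lambda)<0$ and the noise is connected, then $G_\lambda(r)=\Theta(r)$.
\end{enumerate}
\end{Theorem}
\begin{proof} See Section~\ref{sec:main}. \end{proof}
For connected noise, the theorem determines the order of the gain at all but finitely many admissible weights. We do not determine the leading constants. When $m(\lambda)=0$, or when $m(\lambda)<0$ and the noise is not connected, we prove only Statement~1).

\begin{Remark}
The lower bound $cr$ is due to \cite{WW1}. The region in \cite[Theorem~1]{WW1} gains at most $r$, because there $I(X;\tilde Y|UY_2Q)\le I(Y_1;\tilde Y|UY_2Q)\le r$. Statement~2) exceeds this by an unbounded factor. We do not use \cite[Theorem~2]{WW1}, whose proof is omitted and which cannot hold as printed. On a BE-BC where exactly one output is always erased, constant $U$ and $\tilde Y=Y_1$ would give $R_2=\ln2>C_2$.
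\end{Remark}

\begin{Corollary}\label{cor}
\begin{enumerate}
\item Consider a BE-BC with erasure probabilities $0<\delta_2<\delta_1<1$, in which $Y_2$ alone is erased with positive probability. At the weight $\lambda=(1-\delta_2)/(1-\delta_1)$ of its no-feedback boundary, $G_\lambda(r)=\Theta(r\ln(1/r))$.
\item Fix $p\in(0,1/2)$ and $\rho>0$. There are $c,c',\Delta_0>0$ with the following property. Consider a BS-BC with independent noises and crossover probabilities $p_2=p$ and $p_1=p+\Delta$, where $0<\Delta\le\Delta_0$. If $C(\lambda)$ is attained at a pair with $R_1,R_2\ge\rho$, then
\[
c\,r/\Delta\le G_\lambda(r)\le c'\,r/\Delta\qquad\text{for }0<r\le c\Delta^2 .
\]
\end{enumerate}
\end{Corollary}
\begin{proof} See Section~\ref{sec:cor}. \end{proof}

\begin{Example}
Both orders can occur on the same channel. Consider the broadcast Z-channel in which input $0$ gives $Y_1=Y_2=0$, and input $1$ gives independent outputs $Y_1\sim{\rm Bern}(1/5)$ and $Y_2\sim{\rm Bern}(1/2)$. Replacing $Y_2$ by $0$ with probability $3/5$ simulates $W_1$. So $I(U;Y_1)\le\frac25I(U;Y_2)$, and the channel is strictly less-noisy.

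With $t=p(1)$, the function $f$ is $h(t/2)-\lambda h(t/5)$ plus an affine term. Therefore
\[
\xi(t):=f(t)-f(0)-tf'(t)=\lambda\ln(1-t/5)-\ln(1-t/2).
\]
Let $\lambda\in[2.7,3.1]$, so that $\xi(2/5)<0<\xi(1)$. A maximizer of \eqref{eq:C} with $R_1=0$ would put $t=2/5$, the capacity-achieving input of $W_2$, in $\set P_\lambda$. This forces $\xi(2/5)\ge0$. A maximizer with $R_2=0$ would put both $0$ and $1$ in $\set P_\lambda$, which forces $\xi(1)\le0$. So both rates are positive. Then $I(X;Y_1|UY_2)>0$, and $\lambda$ is admissible.

The sign of $f''(t)$ is that of $2\lambda-5-(\lambda-1)t$, so $f$ has at most one maximizer in $(0,1]$. Since $R_1>0$ requires two maximizers, $0\in\set P_\lambda$. This gives $m(\lambda)=(3-\lambda)/5$. The gain is thus $\Theta(r\ln(1/r))$ for $\lambda\in[2.7,3)$ and $\Theta(r)$ for $\lambda\in(3,3.1]$.
\end{Example}

\section{Proof of Theorem~\ref{th:in}}\label{sec:in}
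The scheme is built from known tools. The transmitter reconstructs a quantized output, as in \cite[Scheme~II]{WW2}. It then sends an update in a cloud center \cite{SW,WW2}, which each receiver decodes using its side information, as in \cite{Tuncel}. The new gains come from the auxiliary variables chosen in Sections~\ref{sec:main} and~\ref{sec:cor}. We use the standard covering, packing, Markov and random-binning arguments for strongly typical sequences \cite{EGK}.

Fix a small $\delta>0$, and take the typicality parameters sufficiently small relative to $\delta$. Phase~1 has length $n=\gamma N$ and Phase~2 has length $N-n$. We ignore rounding. A codebook whose nominal rate is negative has a single word.

\textit{1) Codebook generation:}
For Phase~1, draw $e^{n(I(U;Y_1)-\delta)}$ words $u^n$ i.i.d.\ from $P_U$. For each $u^n$, draw independently and memorylessly:
\begin{itemize}
\item for $i=1,2$, a codebook of $e^{n(H(X^{(i)}|U)-\delta)}$ words from $P_{X^{(i)}|U}$;
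\item a codebook of $e^{n(I(\tilde Y;Y_1|U)+\delta)}$ words from $P_{\tilde Y|U}$, assigned at random to $e^{n(I(\tilde Y;Y_1|UX)+2\delta)}$ bins.
\end{itemize}
Give each length-$n$ sequence over the alphabet of $X^{(i)}$ a random label $K_i$ among $e^{n(b_i+\delta)}$ values.

Phase~2 carries fresh messages $M_1'$ and $M_2'$ of
\[
N[(1-\gamma)R_1-\gamma(a+b_1)-5\delta]\quad\text{and}\quad N[(1-\gamma)R_2-\gamma b_2-2\delta]
\]
nats. These sizes are positive for small $\delta$, because $a\le\ln(|\set X||\set Y_1|)$, $b_i\le\ln|\set X|$ and $\gamma\le\gamma_0$. Draw an independent cloud center from $P_{U_0}$ for every value of $(\tilde y^n,t^n,K_1,M_1')$. Around each center, draw a satellite from $P_{X_0|U_0}$ for every value of $(K_2,M_2')$.

\textit{2) Transmitter:}
In Phase~1, one part of $M_1$ selects $U^n$, and a further part of each $M_i$ selects a word $(X^{(i)})^n$. At time $t$ the transmitter sends $X_t^{(J_t)}$, where $J_t$ is determined by $U_t$. After this phase it receives a bin index and finds the unique word $\tilde Y^n$ in that bin which is typical with $(U^n,X^n)$. It computes $T^n$, $K_1$ and $K_2$, and sends the corresponding satellite in Phase~2.

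\textit{3) Receiver~1:}
After Phase~1 it decodes $U^n$, selects a word $\tilde Y^n$ typical with $(U^n,Y_1^n)$, and feeds back its bin index. It forms the list $\set L_1$ of pairs $(\tilde Y^n,t^n)$ that are typical with $(U^n,Y_1^n)$. After Phase~2 it decodes the cloud center, searching only over pairs in $\set L_1$. It then finds the unique sequence $(X^{(1)})^n$ that has label $K_1$ and is typical with $(U^n,\tilde Y^n,T^n,Y_1^n)$, and looks it up in the codebook.

\textit{4) Receiver~2:}
It decodes $U^n$ and forms the list $\set L_2$ of pairs $(\tilde y^n,t^n)$ that are typical with $(U^n,Y_2^n)$ and have $\tilde y^n$ in the quantization codebook. After Phase~2 it decodes the cloud center, searching only over pairs in $\set L_2$, and then decodes the satellite. It recovers $(X^{(2)})^n$ from $K_2$ in the same way as Receiver~1.

\textit{5) Analysis:}
The feedback constraint holds for small $\delta$. Averaged over the codebooks, $(U^n,X^n,Y_1^n,Y_2^n)$ is i.i.d., and each of the following claims holds with probability tending to one.

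Both receivers decode $U^n$, since $I(U;Y_1)\le I(U;Y_2)$. Receiver~1 finds $\tilde Y^n$ by the covering lemma, and all Phase-1 sequences are jointly typical by the Markov lemma. The transmitter recovers $\tilde Y^n$, because each bin has rate $I(\tilde Y;X|U)-\delta$.

Each list contains the true pair, and $|\set L_i|\le e^{n(a_i+3\delta)}$. For $i=1$ this is a count of conditionally typical sequences. For $i=2$, the quantization codebook is independent of $Y_2^n$ given $U^n$. By Markov's inequality, at most $e^{n(I(\tilde Y;Y_1|U)-I(\tilde Y;Y_2|U)+2\delta)}$ of its words are typical with $(U^n,Y_2^n)$. Each has at most $e^{n(H(T|U\tilde YY_2)+\delta)}$ typical partners $t^n$.

The logarithm of the number of cloud centers searched by Receiver~$i$ is therefore at most
\[
N[(1-\gamma)R_1+\gamma(a_i-a)-\delta]\le(N-n)I(U_0;Y_i)-N\delta ,
\]
where the inequality follows from the definition of $a$. The Phase-2 codebook is independent of the lists, so both receivers find the cloud center by the packing lemma. Receiver~2 finds the satellite, since $(K_2,M_2')$ has at most $(N-n)R_2-N\delta$ nats.

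Finally, $K_i$ identifies $(X^{(i)})^n$ because its rate exceeds $b_i$. This sequence occurs only once in its codebook, which has either a single word or a rate below $H(X^{(i)}|U)$. Adding the message rates and letting $\delta\to0$ proves the theorem.

\section{Proof of Theorem~\ref{th:out}}\label{sec:out}
Conditioning on the feedback distorts the channel law by an average divergence of at most $r$. We first bound the effect of such a distortion on entropy.

\subsection{An entropy comparison}
\begin{Lemma}\label{lem:ent}
Let $P$ and $Q$ be random pmfs on at most $k$ letters, with the same mean $\bar Q$. For $\theta\in(0,1]$ and $L\ge1$,
\[
|\E H(P)-\E H(Q)|\le\theta\,\E D(Q\|\bar Q)+\frac{L+3}{\theta}\,\E D(P\|Q)+kLe^{-L}.
\]
The last term can be dropped if no entry of $\bar Q$ lies in $(0,e^{-L})$.
\end{Lemma}
\begin{proof}
We may assume $\E D(P\|Q)<\infty$. Fix a letter, and write $P,Q,\bar Q$ for its probabilities. If $\bar Q<e^{-L}$, then by concavity both $\E[-P\ln P]$ and $\E[-Q\ln Q]$ lie in $[0,Le^{-L}]$. Both vanish if $\bar Q=0$.

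Now let $\bar Q\ge e^{-L}$. Put $\ell(x,y):=x\ln(x/y)-x+y\ge0$ and $w:=\ln(Q/\bar Q)\le L$. Since $\E P=\E Q$,
\begin{equation}\label{eq:letter}
\E[-P\ln P+Q\ln Q]=-\E\,\ell(P,Q)+\E[(Q-P)w].
\end{equation}
Outcomes with $Q=0$ have $P=0$ and contribute nothing.

Let $\psi(z):=e^z-1-z$ and $s:=\theta/(L+2)$. Maximizing over $P$ shows that $(P-Q)z\le\ell(P,Q)+Q\psi(z)$ for all real $z$. Taking $z=\pm s|w|$ and using $\psi(z)\le\psi(|z|)$ gives
\[
s|P-Q||w|\le\ell(P,Q)+Q\psi(s|w|).
\]
If $w\le0$, the power series gives $\psi(s|w|)\le s^2\psi(-w)$. If $0<w\le L$, then $sw\le1$, and so
\[
\psi(sw)\le s^2w^2\le s^2(L+2)\psi(-w).
\]
The last step uses $\psi(-w)\ge w^2/(2+w)$, which is the inequality $e^{-w}\ge(2-w)/(2+w)$. Since $Q\psi(-w)=\ell(Q,\bar Q)$, both cases give
\[
|P-Q||w|\le\frac{L+2}{\theta}\,\ell(P,Q)+\theta\,\ell(Q,\bar Q).
\]
Insert this in \eqref{eq:letter} and sum over the letters. The terms $\ell$ are nonnegative, and their sums over all letters are the two divergences.
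\end{proof}

\subsection{The converse}
Put $g_i:=H(Y_i^N|M_1)$. We have $H(Y_2^N|M)\ge\sum_tH(Y_{2,t}|M,Y^{t-1})=\sum_tH(Y_{2,t}|X_t)$. Fano's inequality, applied to $I(M_1;Y_1^N)$ and $I(M_2;Y_2^N|M_1)$, thus gives
\begin{equation}\label{eq:fano}
N(\lambda R_1+R_2)-o(N)\le\sum_t\big[\lambda H(Y_{1,t})-H(Y_{2,t}|X_t)\big]+g_2-\lambda g_1 .
\end{equation}

Pass $X^N$ through an independent copy of the DMBC. Its outputs $\hat Y^N$ are not fed back. Let $Z_t:=(J_t,\hat Y_{J_t,t})$, where the $J_t$ are independent uniform indices in $\{1,2\}$. We use $Z^N$ as an auxiliary receiver, in the spirit of \cite{GN}. Define
\[
A_{i,t}:=(M_1,Y_i^{t-1}),\qquad B_{i,t}:=(A_{i,t},V,Z_{>t}).
\]
Then $B_{i,t}-X_t-\hat Y_t$ is a Markov chain. Given $(M,Y^{t-1})$, both $Y_t$ and $\hat Y_t$ have law $W(\cdot|X_t)$. Hence $Y_{i,t}$ and $\hat Y_{i,t}$ have the same law given $A_{i,t}$.

Let $r_t:=I(V;Y_t|M,Y^{t-1})$, so that $\sum_tr_t\le Nr$. The sequence $X^N$ is a function of $(M,V)$. Given $(M,V,Y^{t-1},Z_{>t})$, the laws of $Y_t$ and $\hat Y_t$ are therefore $P_{Y_t|M,V,Y^{t-1}}$ and $W(\cdot|X_t)$. Their expected divergence is $r_t$. By convexity and data processing,
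\[
\E D\big(P_{Y_{i,t}|B_{i,t}}\big\|P_{\hat Y_{i,t}|B_{i,t}}\big)\le r_t .
\]
Put $e_{i,t}:=H(Y_{i,t}|B_{i,t})-H(\hat Y_{i,t}|B_{i,t})$ and $\pi_{i,t}:=I(B_{i,t};\hat Y_{i,t}|A_{i,t})$. Apply Lemma~\ref{lem:ent} conditionally on $A_{i,t}$, with $\theta:=(\lambda-1)/(2\lambda)$:
\begin{equation}\label{eq:err}
|e_{i,t}|-\theta\pi_{i,t}\le(L+3)r_t/\theta+kLe^{-L}.
\end{equation}
The last term is absent if all entries of $W_i$ are at least $e^{-L}$.

Let $h_i:=H(Y_i^N|M_1,V)$ and $h_Z:=H(Z^N|M_1,V)-N\ln2$. Then $h_i\le g_i\le h_i+Nr$. The chain rule and the telescoping sum of the entropies $H(Y_i^t,Z_{>t}|M_1,V)$ give
\begin{align*}
g_i&=\sum_t\big[H(\hat Y_{i,t}|B_{i,t})+\pi_{i,t}\big],\\
h_i-h_Z&=\sum_t\big[H(\hat Y_{i,t}|B_{i,t})+e_{i,t}-\tfrac12H(\hat Y_{1,t}|B_{i,t})-\tfrac12H(\hat Y_{2,t}|B_{i,t})\big].
\end{align*}
Set $\mu:=2\lambda/(1+\lambda)$ and $F_{i,t}:=H(\hat Y_{2,t}|B_{i,t})-\lambda H(\hat Y_{1,t}|B_{i,t})$. Substituting the two identities yields
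\begin{align*}
g_2-\lambda g_1&\le\mu Nr+\mu(h_2-h_Z)-(\mu-1)g_2+\mu(h_Z-h_1)-(\lambda-\mu)g_1\\
&=\mu Nr+\sum_t\Big[\frac{F_{2,t}+\lambda F_{1,t}}{1+\lambda}+\mu e_{2,t}-(\mu-1)\pi_{2,t}-\mu e_{1,t}-(\lambda-\mu)\pi_{1,t}\Big].
\end{align*}
For both values of $i$,
\[
\lambda H(Y_{1,t})-H(Y_{2,t}|X_t)+F_{i,t}=\lambda I(B_{i,t};\hat Y_{1,t})+I(X_t;\hat Y_{2,t}|B_{i,t})\le C(\lambda).
\]
Moreover, $\mu<2$ and $\lambda-\mu\ge\mu-1=\mu\theta$. So \eqref{eq:fano} and \eqref{eq:err} give
\[
\lambda R_1+R_2\le C(\lambda)+2r+\frac{8\lambda(L+3)}{\lambda-1}\,r+4kLe^{-L},
\]
which implies the theorem.

\section{Proof of Theorem~\ref{th:main}}\label{sec:main}
Let $P_{U_0X_0}$ attain \eqref{eq:C} with two positive rates. The channel is strictly less-noisy, so $\Gamma>0$ in Theorem~\ref{th:in}.

\subsection{Statement 1)}
The upper bounds follow from Theorem~\ref{th:out}. Take $L=\ln(1/r)$ in general, and a constant $L$ when $W_1$ and $W_2$ have no zeros.

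For the lower bound we follow \cite{WW1}. In Theorem~\ref{th:in}, let $P_{UX}$ attain $C_{\rm Enh}(\lambda)$. Take $\tilde Y=Y_1$, constant $T$, $J=2$ and $\gamma=r/(2\ln k)$. For small $r$ we have $\gamma\le\gamma_0$ and $a=0$. Hence $G_\lambda(r)\ge\gamma\,(C_{\rm Enh}(\lambda)-C(\lambda))$.

\subsection{Statement 2)}
Let $(p,x)$ attain $m(\lambda)>0$, and abbreviate $\alpha_1=\alpha_1(p,x)$ and $\alpha_{12}=\alpha_{12}(p,x)$. Since $\alpha_{12}>0$, we have $p(x)=0$. Put $\epsilon:=\sqrt r$, and let $p_\epsilon$ be $(1-\epsilon)p$ plus mass $\epsilon$ at $x$.

Obtain $P_{UX}$ from $P_{U_0X_0}$ by adding a new value $u^*$ that has probability $\epsilon$ and conditional input pmf $p_\epsilon$. Take $\gamma=\gamma_0$, constant $T$, $J=2$ and
\[
\tilde Y:=\mathbf 1\{U=u^*,\ Y_1\in\set B_1(p)\}.
\]
The event $\tilde Y=1$ requires $(U,X)=(u^*,x)$, which has probability $r$. So $I(\tilde Y;Y_1|UX)\le r\ln2$, and the feedback constraint holds. Also $a_1=0$ and $a_2\le H(\tilde Y)\to0$, so $a=0$ for small $r$. Thus $\tilde R_1=I(U;Y_1)$ and $\tilde R_2=I(X;\tilde YY_2|U)$.

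Condition on $U=u^*$. The values of $Y_1$ that are impossible under $p$ now have total probability $\alpha_1\epsilon$. The values of $(\tilde Y,Y_2)$ that are impossible under $p$ have total probability $\alpha_{12}\epsilon$. All other probabilities change by $O(\epsilon)$ and stay bounded away from zero. Therefore
\begin{align*}
D(p_\epsilon W_1\|Q^*)&=D(pW_1\|Q^*)-\alpha_1\epsilon\ln(1/\epsilon)+O(\epsilon),\\
I(X;\tilde YY_2|U=u^*)&=I(p,W_2)+\alpha_{12}\epsilon\ln(1/\epsilon)+O(\epsilon).
\end{align*}
The unconditional pmf of $Y_1$ is $Q^*+O(\epsilon)$, so $D(P_{Y_1}\|Q^*)=O(\epsilon^2)$. By \eqref{eq:dual} and $f(p)=C(\lambda)$,
\[
\lambda\tilde R_1+\tilde R_2=C(\lambda)+m(\lambda)\,\epsilon^2\ln(1/\epsilon)+O(\epsilon^2).
\]
Theorem~\ref{th:in} now gives $G_\lambda(r)\ge\frac12\gamma_0m(\lambda)\,r\ln(1/r)-O(r)$. Statement~1) supplies the matching upper bound.

\subsection{Statement 3): a single-letter inequality}
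Call a finite pmf $P$ of $(U,X,Y_1,Y_2)$ a \emph{test law} if $P_{Y_1Y_2|X}=W$. We do not require the Markov chain $U-X-(Y_1,Y_2)$. Define
\begin{align*}
\Phi(P)&:=-\lambda\E\ln Q^*(Y_1)-H(Y_2|X)-(\lambda-1)H(Y_1)+H(Y_2|U)-H(Y_1|U),\\
d(P)&:=I(U;Y_1Y_2|X).
\end{align*}

\begin{Lemma}\label{lem:key}
Suppose that the DMBC is less-noisy, $\lambda>1$ and $m(\lambda)<0$. Then there is a constant $K$ such that $\Phi(P)\le C(\lambda)+Kd(P)$ for every test law $P$.
\end{Lemma}
\begin{proof}
Write $q:=P_X$, and let $\hat Y_i$ be a fresh output of $W_i$ with input $X$. Put $\pi_i:=I(U;\hat Y_i)$ and $e_i:=H(Y_i|U)-H(\hat Y_i|U)$. Then
\begin{equation}\label{eq:phi}
\Phi(P)=f(q)+\pi_1-\pi_2+e_2-e_1 .
\end{equation}
The random pmfs $P_{Y_i|U}$ and $P_{\hat Y_i|U}$ both have mean $qW_i$, and by convexity their expected divergence is at most $d(P)$. So Lemma~\ref{lem:ent} bounds $|e_i|$ in terms of $\pi_i$ and $d(P)$.

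\textit{1) No rare outputs:}
We have $f(q)\le C(\lambda)$ and $f(q)+\lambda\pi_1-\pi_2=\E f(P_{X|U})\le C(\lambda)$. Let $\theta:=(\lambda-1)/(2\lambda+2)$, and average these inequalities with weights $2\theta$ and $1-2\theta$:
\[
f(q)+\pi_1-\pi_2\le C(\lambda)-2\theta(\pi_1+\pi_2).
\]
Suppose that all nonzero entries of $qW_1$ and $qW_2$ are at least $\tau>0$. Lemma~\ref{lem:ent} gives $|e_i|\le\theta\pi_i+K_\tau d(P)$, where $K_\tau$ depends only on $\tau$ and $\lambda$. Using $I(U;Y_2)=\pi_2-e_2$ and \eqref{eq:phi}, we obtain
\begin{equation}\label{eq:bulk}
\Phi(P)+\theta I(U;Y_2)\le C(\lambda)+2K_\tau d(P).
\end{equation}

\textit{2) Inputs near $\set P_\lambda$:}
Fix $p\in\set P_\lambda$, and let $2\tau$ be the smallest nonzero entry of $pW_1$ and $pW_2$. Define
\[
E:=\mathbf 1\{\alpha_{12}(p,X)>0\},\qquad S_i:=\mathbf 1\{Y_i\in\set B_i(p)\},\qquad\epsilon:=\Pr(E=1).
\]
Note that $S_i=1$ implies $E=1$. Let $P_0$ be $P$ conditioned on $E=0$. It is a test law, because $E$ is a function of $X$. Denote its input pmf by $q_0$ and its mutual informations by $I_0$.

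As $q\to p$, we have $\epsilon\to0$ and $q_0\to p$. So in a small neighborhood of $p$, we have $\epsilon\le1/2$, and $q_0W_i$ vanishes on $\set B_i(p)$ and is at least $\tau$ elsewhere. Then \eqref{eq:bulk} applies to $P_0$, and $d(P_0)\le2d(P)$. This settles the case $\epsilon=0$.

For $\epsilon>0$, put
\[
\Lambda:=\ln(1/\epsilon),\qquad\omega_1:=\Pr(S_1=1),\qquad\omega_{12}:=\Pr(S_1=1\text{ or }S_2=1).
\]
Thus $\omega_1\le\omega_{12}\le\epsilon$. In what follows, the constants in $O(\epsilon)$ depend only on $W$, $\lambda$ and $p$. First, $I(E;Y_1)\ge I(E;S_1)\ge h(\omega_1)-\epsilon\ln2$, so
\begin{equation}\label{eq:s1}
H(Y_1)\ge H(Y_1|E)+\omega_1\Lambda-\epsilon\ln2 .
\end{equation}
Second, $H(Y_i|U)=H(Y_i|UE)+I(E;Y_i|U)$, and
\begin{align}
I(E;Y_2|U)-I(E;Y_1|U)&\le I(E;S_1Y_2|U)-I(E;S_1|U)\nonumber\\
&\le H(S_2|S_1)+I(E;Y_2|US_1S_2).\label{eq:s2}
\end{align}
For $0\le\omega\le\epsilon$ we have $h(\omega)\le\omega\Lambda+\omega\ln(\epsilon/\omega)+\omega\le\omega\Lambda+2\epsilon$. Hence
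\begin{equation}\label{eq:s3}
H(S_2|S_1)\le h(\omega_{12}-\omega_1)+\omega_1\ln2\le(\omega_{12}-\omega_1)\Lambda+O(\epsilon).
\end{equation}

Only the event $S_1=S_2=0$ contributes to the last term of \eqref{eq:s2}. On this event and given $U=u$, the mutual information is at most the expected divergence of the law of $Y_2$ given $E$ from any reference pmf. We choose the reference
\[
(1-\theta)P_0(Y_2=\cdot\,|U=u)+\theta\,q_0W_2,
\]
or $q_0W_2$ if $P_0(U=u)=0$. For $E=0$, convexity bounds the divergence by $\theta D(P_0(Y_2=\cdot\,|U=u)\|q_0W_2)$. For $E=1$, the output lies outside $\set B_2(p)$, so the divergence is at most $\ln(1/(\theta\tau))$. Therefore
\begin{equation}\label{eq:s4}
I(E;Y_2|US_1S_2)\le\theta I_0(U;Y_2)+O(\epsilon).
\end{equation}

The entropies $H(Y_1|E)$ and $H(Y_i|UE)$ differ by $O(\epsilon)$ from their values given $E=0$. So do the first two terms of $\Phi$, which are linear in $q$. Combining \eqref{eq:s1}--\eqref{eq:s4} gives
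\[
\Phi(P)\le\Phi(P_0)+\theta I_0(U;Y_2)+(\omega_{12}-\lambda\omega_1)\Lambda+O(\epsilon).
\]
By the definition of the margin, $\omega_{12}-\lambda\omega_1\le m(\lambda)\epsilon$. Since $m(\lambda)<0$, the last two terms have a nonpositive sum once $\epsilon$ is small enough. By \eqref{eq:bulk}, $\Phi(P)\le C(\lambda)+4K_\tau d(P)$ whenever $q$ lies in a suitable open neighborhood of $p$.

\textit{3) The remaining inputs:}
Finitely many of these neighborhoods cover the compact set $\set P_\lambda$. Outside their union, $f(q)\le C(\lambda)-\eta$ for some $\eta>0$. The channel is less-noisy, so $\pi_1\le\pi_2\le\ln k$. Apply Lemma~\ref{lem:ent} with its first parameter small and its second large, both depending only on $\eta$ and $k$. This gives $|e_i|\le\eta/2+K'd(P)$ for a constant $K'$. Then \eqref{eq:phi} yields $\Phi(P)\le C(\lambda)+2K'd(P)$. Take $K$ to be the largest of the finitely many constants obtained.
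\end{proof}

\subsection{Statement 3): the converse}
We use the strong data-processing inequality of Ahlswede and G\'acs \cite{AG}. It states that if the support of a finite pmf of $(Y_1,Y_2)$ is connected, then there is an $s<1$ such that $I(F;Y_2)\le sI(F;Y_1)$ for every Markov chain $F-Y_1-Y_2$. Fix one $s<1$ that works for all the pmfs $W(\cdot,\cdot|x)$.

Given a code, define
\[
A_t:=(M_1,Y_1^{t-1}),\qquad U_t:=(V,Y_{2,>t}),\qquad F_t:=(M_2,A_t,U_t).
\]
The conditional law $P_t$ of $(U_t,X_t,Y_t)$ given $A_t$ is a test law. Since $V$ is a function of $Y_1^N$,
\begin{align*}
g_2-g_1&\le H(Y_2^N|M_1,V)-H(Y_1^N|M_1,V)\\
&=\sum_t\big[H(Y_{2,t}|A_tU_t)-H(Y_{1,t}|A_tU_t)\big],
\end{align*}
where the equality is again a telescoping sum. Also $g_1=\sum_tH(Y_{1,t}|A_t)$ and $H(Y_{1,t})\le-\E\ln Q^*(Y_{1,t})$. So \eqref{eq:fano} and Lemma~\ref{lem:key} give
\begin{equation}\label{eq:single}
N(\lambda R_1+R_2)-o(N)\le\sum_t\E\Phi(P_t)\le NC(\lambda)+K\sum_tI(U_t;Y_t|X_tA_t).
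\end{equation}

It remains to bound the last sum. Only Receiver~1 sends feedback. Hence, given $(M,Y_1^N)$, the outputs $Y_{2,t}$ are independent, and the law of $Y_{2,t}$ depends only on $(X_t,Y_{1,t})$. So $F_t-(X_t,Y_{1,t})-Y_{2,t}$ is a Markov chain. With $d_t:=I(F_t;Y_{1,t}|X_t)$, it follows that
\[
I(U_t;Y_t|X_tA_t)\le d_t\qquad\text{and}\qquad I(F_t;Y_{2,t}|X_t)\le s\,d_t .
\]
Since $X_t$ is a function of $F_t$, one more telescoping sum gives
\begin{align*}
(1-s)\sum_td_t&\le\sum_t\big[I(F_t;Y_{1,t}|X_t)-I(F_t;Y_{2,t}|X_t)\big]\\
&=\Big[\sum_tH(Y_{1,t}|X_t)-H(Y_1^N|M,V)\Big]-\Big[\sum_tH(Y_{2,t}|X_t)-H(Y_2^N|M,V)\Big].
\end{align*}
The first bracket equals $I(V;Y_1^N|M)\le Nr$. The second is nonnegative, because $(M,V)$ determines $X^N$. By \eqref{eq:single}, $G_\lambda(r)\le Kr/(1-s)$. Together with Statement~1), this proves Statement~3).

\section{Proof of Corollary~\ref{cor}}\label{sec:cor}
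\subsection{The BE-BC}
Here $I(U;Y_i)=(1-\delta_i)I(U;X)$, so the channel is strictly less-noisy. At the stated weight, every $P_{UX}$ with uniform $X$ attains \eqref{eq:C}, and $f$ is constant. Take $p$ concentrated at $0$ and $x=1$. Then $\lambda\alpha_1=1-\delta_2$, so $\alpha_{12}-\lambda\alpha_1$ is the probability that $Y_2$ alone is erased. This probability is positive, and hence $m(\lambda)>0$. For the same reason, constant $U$ shows that $C_{\rm Enh}(\lambda)>C(\lambda)$. Statement~2) of Theorem~\ref{th:main} applies.

\subsection{The BS-BC}
All constants in this subsection depend only on $p$ and $\rho$. Let $P_{U_0X_0}$ attain the given pair $(R_1,R_2)$.

\textit{1) Upper bound:}
Replacing $Y_2$ by a fair coin with probability $2\Delta/(1-2p)$ simulates $W_1$. Hence $R_1\le(1-2\Delta)I(U_0;Y_2)$. Moreover, $\lambda R_1+R_2\ge C_2\ge I(U_0;Y_2)+R_2$. It follows that $(\lambda-1)/\lambda\ge2\Delta$. Theorem~\ref{th:out} with $L=1+\ln(1/p)$ gives the upper bound.

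\textit{2) Lower bound:}
From $\lambda C_1\le\lambda R_1+R_2$ and $R_1+R_2\le C_2$ we get
\[
(\lambda-1)(C_1-R_1)\le C_2-C_1=O(\Delta).
\]
For small $\Delta$ we have $C_1-R_1\ge\rho/2$, so $\lambda-1=O(\Delta)$.

In Theorem~\ref{th:in}, take $U=(U',J)$, where $U'\in\{0,1\}$ and $J\in\{1,2\}$ are independent and uniform. Let $X$ be $U'$ flipped with probability $1/4$. For $\epsilon\in(0,1]$, define $\tilde Y\in\{\pm1\}$ by
\[
\Pr(\tilde Y=\pm1|U,Y_1)=\frac{1\pm\epsilon\varphi}{2},\qquad\varphi:=\mathbf 1\{Y_1=U'\}-\Pr(Y_1=U').
\]
Then $\tilde Y$ is uniform and independent of $U$. Bounding divergence by $\chi^2$-divergence gives $I(\tilde Y;Y_1|U)\le\epsilon^2$. By the Markov chain $\tilde Y-(U,Y_1)-(X,Y_2)$, the same bound holds after further conditioning on $X$ or on $Y_2$.

Let $T=X$ if $(J,\tilde Y)$ is $(1,-1)$ or $(2,+1)$, and let $T$ be a dummy symbol otherwise. Put
\[
H_i:=H(X|U'Y_i),\qquad\kappa_i:=-\E\big[\varphi\ln P_{X|U'Y_i}(X|U',Y_i)\big].
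\]
Then $H_2\le H_1$. Conditioning on $\tilde Y=\pm1$ multiplies the joint pmf by $1\pm\epsilon\varphi$. Since entropy is at most cross-entropy,
\[
H(X|U',Y_i,\tilde Y=\pm1)\le H_i\pm\epsilon\kappa_i .
\]
Consequently $b_1\le(H_1+\epsilon\kappa_1)/4$, $b_2\le(H_1-\epsilon\kappa_2)/4$ and $a\le H_1/2+\epsilon^2$. As $I(U;Y_1)+H(X|U)-H_1=C_1$, we obtain
\[
\tilde R_1+\tilde R_2\ge C_1+\epsilon(\kappa_2-\kappa_1)/4-\epsilon^2 .
\]

At $\Delta=0$, the logarithm of the ratio of the two posteriors has mean zero and vanishes when $Y_1=Y_2$. Evaluating it on the event $Y_1=U'\ne Y_2$, which has probability $p(1-p)$, gives
\[
\kappa_2-\kappa_1=p(1-p)\Big[\operatorname{artanh}(1-2p)-2\operatorname{artanh}\frac{1-2p}{2}\Big]=:\sigma .
\]
Strict convexity of $\operatorname{artanh}$ on $[0,1)$ shows that $\sigma>0$. By continuity, $\kappa_2-\kappa_1\ge\sigma/2$ for small $\Delta$. Since $R_1+R_2\le C_1+O(\Delta)$ and $\lambda-1=O(\Delta)$, there is a constant $K>0$ with
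\[
\lambda\tilde R_1+\tilde R_2-C(\lambda)\ge\epsilon\sigma/8-\epsilon^2-K\Delta .
\]
Choose $\epsilon=32K\Delta/\sigma$. For small $\Delta$, the right-hand side is at least $2K\Delta$. When $r\le2\gamma_0\epsilon^2$, Theorem~\ref{th:in} applies with $\gamma=r/(2\epsilon^2)$ and gives $G_\lambda(r)\ge\sigma^2r/(1024K\Delta)$.

\section{Extension: Feedback from Both Receivers}
The proof of Theorem~\ref{th:out} uses only that $H(V)\le Nr$ and that $V_t$ is a function of $(Y_1^t,Y_2^t)$. It therefore covers feedback from both receivers with total rate $r$. If the total rate may be divided freely between the two links, Statements~1) and~2) of Theorem~\ref{th:main} and Corollary~\ref{cor} hold unchanged. The proof of Statement~3) uses that only Receiver~1 sends feedback, and we do not claim that statement for two links.

\begin{thebibliography}{99}
\bibitem{EG} A. El Gamal, ``The feedback capacity of degraded broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, 1978.
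\bibitem{Dueck} G. Dueck, ``Partial feedback for two-way and broadcast channels,'' \emph{Inf. Control}, vol.~46, 1980.
\bibitem{SW} O. Shayevitz and M. Wigger, ``On the capacity of the discrete memoryless broadcast channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{VP} R. Venkataramanan and S. S. Pradhan, ``An achievable rate region for the broadcast channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{WW1} Y. Wu and M. Wigger, ``Any positive feedback rate increases the capacity of strictly less-noisy broadcast channels,'' arXiv:1307.5552, 2013.
\bibitem{WW2} Y. Wu and M. Wigger, ``Coding schemes with rate-limited feedback that improve over the nofeedback capacity for a large class of broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016; arXiv:1401.6219.
\bibitem{Vahid} A. Vahid, ``Distortion-based outer-bounds for channels with rate-limited feedback,'' arXiv:2105.03581, 2021.
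\bibitem{VSA} A. Vahid, C. Suh, and A. S. Avestimehr, ``Interference channels with rate-limited feedback,'' arXiv:1103.5426, 2011.
\bibitem{NEL} P. Noorzad, M. Effros, and M. Langberg, ``The unbounded benefit of encoder cooperation for the $k$-user MAC,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{KM} J. K\"orner and K. Marton, ``Comparison of two noisy channels,'' in \emph{Topics in Information Theory}. North-Holland, 1977.
\bibitem{Tuncel} E. Tuncel, ``Slepian--Wolf coding over broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{EGK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\bibitem{GN} A. Gohari and C. Nair, ``Outer bounds for multiuser settings: The auxiliary receiver approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
\bibitem{AG} R. Ahlswede and P. G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Ann. Probab.}, vol.~4, 1976.
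\end{thebibliography}
\end{document}
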